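\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,enumitem,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Bool}{\kw{Bool}}
\newcommand{\List}{\kw{List}}
\newcommand{\Pos}{\kw{Pos}}
\newcommand{\Key}{\kw{Key}}
\newcommand{\done}{\kw{done}}
\newcommand{\nil}{[\,]}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\ksem}[1]{\llbracket #1\rrbracket^{\sharp}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\For}[4]{\kw{for}^{#1}\,(#2)\ \kw{in}\ #3\ \kw{do}\ #4}
\newcommand{\SFor}[3]{\kw{for}^{#1}\,#2\ \kw{do}\ #3}
\newcommand{\Ite}[3]{\kw{if}\ #1\ \kw{then}\ #2\ \kw{else}\ #3}
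\newcommand{\When}[2]{\kw{if}\ #1\ \kw{then}\ #2}
\newcommand{\LetIn}[3]{\kw{let}\ #1=#2\ \kw{in}\ #3}
\newcommand{\Mut}[2]{\kw{let\ mut}\ #1=\kw{false}\ \kw{in}\ #2}
\newcommand{\SetT}[1]{#1\leftarrow\kw{true}}
\DeclareMathOperator{\dom}{dom}

\title{Polyregular Model Checking without Rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The high-level for-programs of Lopez and Stefa\'nski are typed, non-recursive
string-to-string programs with nested lists, function calls, forward and
backward loops, and booleans that can only go from false to true. We give a
short proof of their result that these programs compile to simple for-programs
and to first-order interpretations, and hence that their first-order Hoare
triples are decidable. The original argument applies eight rewriting steps and
then translates the resulting program into logic. We leave the program
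unchanged, and run it on lists indexed by tuples of signed input positions. One
induction then shows that every value it computes is first-order definable.
\end{abstract}

\section{Introduction}

A Hoare triple $\{\varphi\}\,P\,\{\psi\}$ asserts that the program $P$ sends
every input satisfying $\varphi$ to an output satisfying $\psi$. Lopez and
Stefa\'nski \cite{LS} designed a Python-like language of string
transformations, the \emph{high-level for-programs}, in which such triples are
decidable when $\varphi$ and $\psi$ are first-order sentences on words. This
paper gives a simpler proof of that result, and of the compilation theorem
behind it.

\paragraph{Polyregular functions.}
The language is built on Boja\'nczyk's first-order polyregular functions
\cite{Boj}, whose inverse images preserve first-order definability. These
functions are computed by \emph{simple for-programs}, which loop only over the
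input and have neither lists nor calls. Over finite alphabets, they are also
exactly the first-order string-to-string interpretations
\cite[Theorem~7]{BKL}. The passage from an arbitrary interpretation to a program
is the hard direction: its proof in \cite{BKL} uses factorisation forests to
uncover a lexicographic structure in the order of the output.

\paragraph{Compilation by rewriting.}
In \cite[Section~4]{LS}, a high-level program is brought to a simple one by
eight rewriting steps. The delicate step removes loops over computed lists. It
pastes the loop body into the code that produces the list, and replaces index
comparisons by a happens-before relation on that code. For a backward loop, it
runs a reversed over-approximation of the producer, and replays the real
producer at each candidate output, a technique going back to
\cite[Section~8.1]{Boj}. A second compiler \cite[Section~5]{LS} then turns the
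simple program into an interpretation.

\paragraph{Contributions.}
We replace both compilers by a change of data representation. The elements of a
list are indexed by \emph{keys}: short tuples of signed input positions and
constants, ordered lexicographically. To flatten a list of lists, one
concatenates keys. To traverse a list backwards, one negates them. We show that
a well-typed program cannot tell keys from ordinary indices
(Lemma~\ref{lem:erase}), and that with keys all its values are first-order
definable (Proposition~\ref{prop:main}). The simple for-program, the
interpretation and the verification condition are then read off the output list
(Theorem~\ref{thm:main}).

No code is inlined, reversed or replayed, so there is no rewriting system whose
termination and typing must be checked. The output order is lexicographic by
construction, so the theorem of \cite{BKL} is not needed either. The proof covers
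the whole language of \cite{LS}, over its infinite alphabet. Its only imported
result is the decidability of first-order logic on finite words. Our subject is
the proof: unlike \cite{LS}, we provide no implementation and do not try to keep
the formulas small.

\paragraph{Origin of the ideas.}
Lexicographic time stamps for loop iterations are classical \cite{Fea} and occur
in \cite{LS}. Reversing a loop by a change of sign is standard in loop
optimisation \cite{WL}, and Filiot, Lhote and Reynier reverse a transduction by
reversing the order on digits \cite{FLR}. Describing nested collections by flat
relations on indices comes from database theory \cite{PVG,CLW}. In particular,
Proposition~\ref{prop:main} is an ordered, imperative analogue of the translation
of the nested relational calculus into interpretations \cite[Section~5]{BP}.
Running programs on sets given by formulas is also familiar from sets with atoms
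\cite{BT}. The observation that few iterations of a loop can modify its booleans
is taken from \cite[Section~5.1]{LS}, and the evaluation of formulas by loops is
\cite[Lemma~6]{BKL}; we reprove both. What we add is a semantics of the
high-level language in which these ingredients suffice.

\paragraph{Outline.}
Sections~\ref{sec:lang} and~\ref{sec:poly} recall the source language and the
target models, and state the theorem. Section~\ref{sec:keys} introduces keys,
Section~\ref{sec:def} proves definability, and Section~\ref{sec:proof} deduces
the theorem.

\section{High Level For Programs}
\label{sec:lang}

Fix an infinite alphabet $\D$. A \emph{nested word} of depth $0$ is a letter, and
one of depth $d+1$ is a finite list of nested words of depth $d$. Nested words of
depth $d$ have type $\List_d$.

\paragraph{Syntax and Typing.}
There are list variables $x,y$, position variables $i,j$, and boolean variables
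$b$. The \emph{terms} are the list expressions $o$, boolean expressions $e$ and
statements $s$:
\begin{align*}
o &::= x \mid a \mid \kw{list}(o_1,\dots,o_r) \mid f(\alpha_1,\dots,\alpha_r)
       \mid \gen{s}
   \qquad\qquad \alpha ::= (o,i_1,\dots,i_r)\\
e &::= b \mid \kw{true} \mid \kw{false} \mid \neg e \mid e\odot e
       \mid i\bowtie j \mid o=c \mid f(\alpha_1,\dots,\alpha_r) \mid \gen{s}\\
s &::= \kw{skip} \mid \SetT{b} \mid \kw{yield}\ o \mid \kw{return}\ o
       \mid \kw{return}\ e \mid s\,;s \mid \Ite{e}{s}{s}\\
  &\qquad\mid \LetIn{x}{o}{s} \mid \Mut{b}{s} \mid \For{\sigma}{i,x}{o}{s}.
\end{align*}
Here $a\in\D$, $c$ is a constant nested word of the same depth as $o$, $\odot$ is
a binary connective, and $\bowtie$ is one of $=,\neq,<,\leq,>,\geq$. The sign
$\sigma$ is $+$ for a forward loop and $-$ for a backward loop. We include the
\emph{generators} $\gen{s}$ of \cite[Section~4]{LS}, which collect the output of
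$s$.\footnote{Where the figures of \cite{LS} differ from its text, we follow the
text: boolean variables are expressions, calls take no boolean arguments, and a
loop over a list of depth $d+1$ binds elements of depth $d$.}

A statement has a type $\tau$, either $\Bool$ or some $\List_d$, which it shares
with its immediate substatements. It may return values of type $\tau$, and if
$\tau=\List_{d+1}$ it may yield values of type $\List_d$. A generator, or a call,
has the type of its body. We regard each term as given with its type. A
\emph{for-program} is a sequence of function definitions, with a main function of
type $\List_1\to\List_1$, subject to the following rules.
\begin{enumerate}[label=(\Roman*)]
\item\label{r:rec} \textbf{Calls.} A function calls only earlier functions, and
  the free variables of its body are among its parameters.
\item\label{r:shadow} \textbf{Names.} No binder reuses a name that is in scope.
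\item\label{r:bool} \textbf{Booleans.} A generator mentions no boolean variable
  declared outside it.
\item\label{r:pos} \textbf{Positions.} A loop over $o:\List_{d+1}$ binds $x$ with
  type $\List_d$, and $i$ with type $\Pos_o$. In $i\bowtie j$, both variables have
  the same type. In an argument $(o,i_1,\dots,i_r)$, all the positions have type
  $\Pos_o$. In the matching parameter $(x,j_1,\dots,j_r)$, they all have type
  $\Pos_x$.
\end{enumerate}

\paragraph{Semantics.}
A list $L$ of length $r$ is a function with domain $\dom L=\{0,\dots,r-1\}$. We
write $\nil$ for the empty list, $[V]$ for a singleton, $L+L'$ for concatenation,
and $\sum_{k\in K}L_k$ for the concatenation of the $L_k$ by increasing $k$. An
\emph{environment} $\rho$ gives values to the list and position variables in
scope. Let $B$ consist of the boolean variables in scope and a flag $\done$, which
records that a $\kw{return}$ has been executed. A \emph{state} $q\subseteq B$ is
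the set of those that are true.

A statement has a result $\sem{s}(\rho,q)=(M,q')$, made of an emitted list and a
final state. It is $(\nil,q)$ if $\done\in q$, and is given by
Figure~\ref{fig:sem} otherwise. Note that a backward loop visits the pairs
$(r-1,L(r-1)),\dots,(0,L(0))$, as prescribed in \cite{LS}.

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lp{10.3cm}@{}}
\toprule
Statement & Result on $(\rho,q)$, when $\done\notin q$\\
\midrule
$\kw{skip}$ & $(\nil,q)$\\
$\SetT{b}$ & $(\nil,q\cup\{b\})$\\
$\kw{yield}\ o$ & $([\sem{o}],q)$\\
$\kw{return}\ u$ & $(\sem{u},q\cup\{\done\})$ if $u$ has a type $\List_{d+1}$,
   else $([\sem{u}],q\cup\{\done\})$\\
$\Ite{e}{s_1}{s_2}$ & $\sem{s_1}(\rho,q)$ if $\sem{e}$ is true, else
   $\sem{s_2}(\rho,q)$\\
$\LetIn{x}{o}{s}$ & $\sem{s}(\rho[x\mapsto\sem{o}],q)$\\
$\Mut{b}{s}$ & $(M,q'\setminus\{b\})$, where $(M,q')=\sem{s}(\rho,q)$\\
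$s_1\,;s_2$ & $(M_1+M_2,q_2)$, where $(M_1,q_1)=\sem{s_1}(\rho,q)$ and
   $(M_2,q_2)=\sem{s_2}(\rho,q_1)$\\
$\For{\sigma}{i,x}{o}{s}$ &
   Let $L=\sem{o}$ and $K=\{k : \sigma k\in\dom L\}$. For $k\in K$ in increasing
   order, do
   $(M_k,q):=\sem{s}(\rho[i\mapsto\sigma k,\ x\mapsto L(\sigma k)],q)$.
   The result is $\sum_{k\in K}M_k$, with the last value of $q$.\\
\bottomrule
\end{tabular}
\caption{Semantics of statements. Expressions are evaluated on $(\rho,q)$.}
\label{fig:sem}
\end{figure}

Among expressions, $\kw{list}(o_1,\dots,o_r)$ evaluates to
$[\sem{o_1}]+(\cdots+([\sem{o_r}]+\nil))$. For a generator $\gen{s}$, let $M$ be
the list emitted by $s$ on $(\rho,\emptyset)$. The value is $M$ if the type is some
$\List_{d+1}$. If the type is $\Bool$ or $\List_0$, the value is the first element
of $M$, or a default if $M$ is empty: $\kw{false}$, respectively a fixed
letter.\footnote{Appending a returned list to the earlier yields, and defaulting to
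$\kw{false}$, agree with Steps F and D of \cite{LS}. That paper leaves returns of
type $\List_0$ to its implementation. Our proof works for any default letter.}
A call evaluates $\gen{s}$, where $s$ is the body of the callee, in the environment
that binds the parameters to the values of the arguments. The other expressions
have their usual meaning.

Two facts are immediate from these clauses and rules
\ref{r:rec}--\ref{r:bool}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:mono} The final state of a statement contains its initial state.
\item\label{f:pure} The value of a list expression depends only on the values of
  its free list and position variables. We therefore write it $\sem{o}\rho$.
\end{enumerate}
By \emph{induction on terms} we mean induction first on the place of the enclosing
function in the program, and then on the size of the term. By \ref{r:rec}, the
hypothesis at a call applies to the generator formed from the body of the callee.

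\section{Polyregular Functions}
\label{sec:poly}

Throughout, $w=w_1\cdots w_n\in\D^*$ denotes the input word, which may be empty.

\subsection{Simple For-Programs}

A \emph{simple for-program} is built from $\kw{skip}$, $\kw{print}(a)$,
$\kw{print}(\kw{label}(i))$ and $\SetT{b}$ by sequencing, conditionals, and loops
$\SFor{\pm}{i}{s}$ over the positions of $w$. Here $\kw{label}(i)$ is $w_i$.
Conditions are boolean combinations of boolean variables, comparisons $i\bowtie j$,
and tests $\kw{label}(i)=a$. Booleans are declared, with value $\kw{false}$, only at
the start of the program or of a loop body. Up to notation, these programs form a
well-typed fragment of the language of Section~\ref{sec:lang}.

\subsection{Definable Sets and Interpretations}

First-order formulas on words quantify over positions. Their atoms are $\top$,
$\bot$, $i=j$, $i<j$, and $\kw{label}(i)=a$ for $a\in\D$.

A \emph{sort} is a finite set $T$ of \emph{tags}, each with an arity. On input $w$,
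its elements are the expressions $t(p_1,\dots,p_r)$, where $t\in T$ has arity $r$
and $1\leq p_1,\dots,p_r\leq n$. Every finite set is a sort, with tags of arity
$0$, and sorts are closed under finite products and disjoint unions. A
\emph{definable set} $Z$ is given by a sort and one formula
$\theta_t(i_1,\dots,i_r)$ per tag. On input $w$, it consists of the elements
$t(\bar p)$ such that $w\models\theta_t(\bar p)$. We leave $w$ implicit; the
formulas never depend on it. A relation, or a partial function, is definable if its
graph is.

An existential quantifier over a sort is a finite disjunction, over the tags, of
blocks of existential quantifiers over positions. Hence:
\begin{equation}\tag{$*$}\label{eq:fo}
\parbox{0.85\textwidth}{\itshape A relation built from definable relations by
connectives and by quantifiers over sorts is definable, and its formulas can be
computed from theirs.}
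\end{equation}

A \emph{first-order interpretation} consists of a definable set, a definable linear
order on it, and for each tag of arity $r$ either a letter or a number
$\ell\in\{1,\dots,r\}$. Its output lists the elements $t(\bar p)$ of the set in
order, and replaces each by the letter given for $t$, respectively by $w_{p_\ell}$.
These are interpretations in the symbolic sense of \cite[Section~3.3]{LS}.

\subsection{Compilation and Verification}

\begin{theorem}\label{thm:main}
From a well-typed for-program $P$ of type $\List_1\to\List_1$, one can compute:
\begin{enumerate}[label=(\roman*)]
\item\label{t:simple} a simple for-program that defines the same function
  $\D^*\to\D^*$;
\item\label{t:interp} a first-order interpretation that defines this function, and
  whose order formulas are quantifier-free;
\item\label{t:hoare} given first-order sentences $\varphi$ and $\psi$, a first-order
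  sentence $\chi$ that is unsatisfiable exactly when $\{\varphi\}\,P\,\{\psi\}$
  holds.
\end{enumerate}
In particular, first-order Hoare triples for for-programs are decidable.
\end{theorem}

The theorem of \cite[Section~4]{LS} is phrased in terms of its eight steps: they
terminate, preserve types, and end in a simple for-program. Item~\ref{t:simple}
achieves the same compilation, for the same programs, by another algorithm. We
neither use nor analyse those particular steps.

\section{From Lists to Keyed Lists}
\label{sec:keys}

The index of an element in a computed list counts the elements before it, and
first-order logic cannot count. But a program only ever compares two indices of the
same list, so any ordered set of indices would serve it equally well. In this
section we choose indices that suit the logic.

\paragraph{Keys.}
The \emph{digits} are
\[
-\infty<-n<\dots<-1<1<\dots<n<+\infty .
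\]
A \emph{key} is a finite sequence of digits. We write $\varepsilon$ for the empty
key, $kl$ for concatenation, and $-k$ for the key $k$ with every digit negated. Keys
are ordered lexicographically, a proper prefix being smaller. A set of keys is
\emph{prefix-free} if none of its members is a proper prefix of another.

\begin{lemma}\label{lem:order}
Let $K$, and $K_k$ for each $k\in K$, be prefix-free sets of keys.
\begin{enumerate}[label=(\alph*)]
\item The set $-K$ is prefix-free, and $k\mapsto -k$ reverses the order on $K$.
\item The map $(k,l)\mapsto kl$, on pairs with $k\in K$ and $l\in K_k$, has a
  prefix-free image. It is strictly increasing when pairs are ordered first by $k$
  and then by $l$.
\end{enumerate}
\end{lemma}
\begin{proof}
Two distinct keys of a prefix-free set have a first pair of differing digits, and
they compare as these digits do. Negating both keys negates this pair, which gives
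(a). The pair remains the first mismatch if we append anything to the two keys, or
prepend the same key to both. For (b), apply this to $k,k'$ when $k\neq k'$, and to
$l,l'$ when $k=k'$.
\end{proof}

\paragraph{Keyed Values.}
Let $A$ be the finite set made of the letters occurring in $P$ and the default
letter. A \emph{keyed value} of depth $0$ is a truth value (for the type $\Bool$),
or an element of $A\sqcup\{1,\dots,n\}$ (for the type $\List_0$). A keyed value of
depth $d+1$, or \emph{keyed list}, is a function from a finite prefix-free set of
keys to keyed values of depth $d$. The \emph{erasure} $\overline{V}$ of a keyed
value is obtained by replacing each position $p$ of depth $0$ by the letter $w_p$,
and each keyed list by the sequence of its elements in the order of their keys.

On keyed lists, let $\nil$ be the empty function, and let $[V]$ be
$\varepsilon\mapsto V$. For a prefix-free set $K$, let
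\[
\sum_{k\in K}L_k \;:\; kl\longmapsto L_k(l)\qquad (k\in K,\ l\in\dom L_k).
\]
Let $L+L'$ be the sum over the two one-digit keys $-\infty$ and $+\infty$, with
summands $L$ and $L'$. By Lemma~\ref{lem:order}(b), these operations produce keyed
lists and commute with erasure.

\paragraph{Keyed Semantics.}
We now read the clauses of Section~\ref{sec:lang} again, with keyed values and the
operations just defined. Position variables hold keys, $i\bowtie j$ compares them
lexicographically, and $o=c$ tests whether the value of $o$ erases to $c$. The set
$K$ in the loop clause is prefix-free by Lemma~\ref{lem:order}(a). This defines a
second semantics $\ksem{\cdot}$, which also satisfies \ref{f:mono} and
\ref{f:pure}.

For example, bind $x$ to the \emph{keyed input}, which sends the one-digit key $(p)$
to $p$ for $1\leq p\leq n$. The expression
$o=\gen{\For{+}{i,y}{x}{(\kw{yield}\ y\,;\kw{yield}\ \#)}}$ evaluates to the list on
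the left, and the statement $\For{-}{j,y}{o}{\kw{yield}\ y}$ emits the list on the
right:
\[
\begin{array}{l}(p,-\infty)\mapsto p\\ (p,+\infty)\mapsto \#\end{array}
\qquad\qquad
\begin{array}{l}(-p,-\infty)\mapsto \#\\ (-p,+\infty)\mapsto p.\end{array}
\]
Their erasures are $w_1\#\cdots w_n\#$ and $\#w_n\cdots\#w_1$.

Call a keyed environment $\rho$ \emph{coherent} if $\rho(i)\in\dom\ksem{o}\rho$ for
every variable $i:\Pos_o$ in scope. Its erasure $\overline\rho$ erases the values of
the list variables, and sends each such $i$ to the rank of $\rho(i)$ in
$\dom\ksem{o}\rho$, counted from $0$.

\begin{lemma}\label{lem:erase}
For a well-typed term $u$, a coherent environment $\rho$ and a state $q$, the erasure
of $\ksem{u}(\rho,q)$ is $\sem{u}(\overline\rho,q)$. (Erasure leaves states
unchanged.)
\end{lemma}
\begin{proof}
We use induction on terms. By \ref{r:shadow} and \ref{f:pure}, binding a new variable
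does not change $\ksem{o}\rho$ for any type $\Pos_o$ already in use. It therefore
affects neither the coherence nor the ranks of the older position variables. The two
semantics have the same clauses, and erasure commutes with the list operations and
with taking a first element. So only the three constructs that involve positions need
an argument.

\emph{Comparison.} By \ref{r:pos} and coherence, the keys $\rho(i)$ and $\rho(j)$ lie
in the same set $\dom\ksem{o}\rho$. Hence they compare as their ranks do.

\emph{Call.} Let an argument $(o,i_1,\dots,i_r)$ match the parameter
$(x,j_1,\dots,j_r)$. Then $x$ receives $L=\ksem{o}\rho$, and $j_\ell:\Pos_x$ receives
$\rho(i_\ell)$. By \ref{r:pos}, this key lies in $\dom L$, where it has rank
$\overline\rho(i_\ell)$. By induction, $\overline L=\sem{o}\overline\rho$. Thus the
environment of the callee is coherent and erases to that of the ordinary call, and the
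induction hypothesis applies to the callee.

\emph{Loop.} Let $L=\ksem{o}\rho$ have keys $k_0<\dots<k_{r-1}$. By induction,
$\overline L=\sem{o}\overline\rho$. By Lemma~\ref{lem:order}(a), the keyed loop binds
$i$ to $k_0,\dots,k_{r-1}$ in this order if $\sigma=+$, and in the opposite order if
$\sigma=-$. The environment $\rho[i\mapsto k_\ell,x\mapsto L(k_\ell)]$ is coherent, and
erases to $\overline\rho[i\mapsto\ell,x\mapsto\overline L(\ell)]$. By the induction
hypothesis for the body, the two loops agree iteration by iteration, on the state and
on the erased output. Finally, erasure commutes with $\sum$.
\end{proof}

\section{Keyed Lists and Formulas}
\label{sec:def}

In this section we show that the keyed semantics stays within first-order logic. The
digits form a sort with four tags: $\pm\infty$, of arity $0$, and the two signs, of
arity $1$. So the keys of length at most $m$ form a sort $\Key_m$. The tag of a key
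records its length, its signs, and the places of its infinite digits. Once the tags are
fixed, each of the relations
\[
k=l,\qquad k<l,\qquad k=-l,\qquad h=kl
\]
is a boolean combination of comparisons between positions. These relations are thus
definable without quantifiers. The keyed values of depth $0$ also form a sort, on which
the condition $\overline v=a$ is definable for each $a\in\D$.

\subsection{Definable Families}

A term inside a loop is evaluated many times, so we work with values that depend on a
parameter. A \emph{family} of depth $d$ over a definable set $Z$ gives a keyed value
$V_z$ of depth $d$ for every input word and every $z\in Z$.

\begin{definition}
Such a family is \emph{definable} if there is a bound $m$, independent of $w$ and $z$,
on the length of the keys at all levels of $V_z$, and the following relations are
definable, with $k_1,\dots,k_d$ ranging over $\Key_m$:
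\begin{itemize}
\item ``$z\in Z$ and $V_z(k_1)\cdots(k_r)$ exists'', for each $1\leq r\leq d$;
\item ``$z\in Z$ and $V_z(k_1)\cdots(k_d)=v$''.
\end{itemize}
\end{definition}

A definable family is presented by $m$ and finitely many formulas, and $m$ can always
be increased. All the proofs below compute presentations from presentations. For
$Y\subseteq Z\times\Key_m$, we write $Y_z=\{k:(z,k)\in Y\}$.

\begin{lemma}\label{lem:closure}
Definable families have the following closure properties.
\begin{enumerate}[label=(\alph*)]
\item If $V$ is definable over $Z$ and $g\colon Y\to Z$ is definable, then $V_{g(y)}$
  is definable over $Y$.
\item If $Z$ is split into two definable sets and $V$ is definable over each, then $V$
  is definable over~$Z$.
\item If $L$ is a definable family of lists over $Z$, then $\{(z,k):k\in\dom L_z\}$ is
  a definable set, and $L_z(k)$ is definable over it.
\item If $Y\subseteq Z\times\Key_m$ is definable, each $Y_z$ is prefix-free, and $M$ is
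  a definable family of lists over $Y$, then $\sum_{k\in Y_z}M_{z,k}$ is definable over
  $Z$.
\item If $V$, $L$, $L'$ are definable over $Z$, with $L$ and $L'$ lists of the same
  depth, then so are $\nil$, $[V_z]$ and $L_z+L'_z$.
\end{enumerate}
\end{lemma}
\begin{proof}
We transform each defining relation $R$, using \eqref{eq:fo}. For (a), take
$\exists z\,(g(y)=z\wedge R(z,\dots))$. For (b), take the union of the two relations.
For (c), regard the first key as part of the parameter. For (d), take
\[
\exists k\,\exists l\ \bigl(h=kl\ \wedge\ R((z,k),l,\dots)\bigr),
\]
where $h$ is the new first key; the bound on lengths grows by $m$. For (e), the
relations of $\nil$ are empty, and $[V_z]$ has one more key than $V_z$, placed first and
equal to $\varepsilon$. Finally, $L_z+L'_z$ is a sum as in (d), over
$Y=Z\times\{-\infty,+\infty\}$, whose summands are definable by (a) and (b).
\end{proof}

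\subsection{Iteration}

\begin{lemma}\label{lem:loop}
Let $B$ be a finite set. Let $Y\subseteq Z\times\Key_m$, $q_0\colon Z\to 2^B$ and
$\delta\colon Y\times2^B\to2^B$ be definable, with $\delta(z,k,q)\supseteq q$ always. For
each $z$, start in state $q_0(z)$ and apply $q\mapsto\delta(z,k,q)$ for $k\in Y_z$ in
increasing order. Then the state $q(z,k)$ held just before step $k$ is a definable
function of $(z,k)$, and the final state is a definable function of $z$.
\end{lemma}
\begin{proof}
The state only grows, so it changes at most $|B|$ times. Let $c_r(z)$ be the key of the
$r$-th change, and $q_r(z)$ the state just after it. Both are undefined if there are fewer
than $r$ changes. As the state is constant between changes,
\begin{align*}
c_{r+1}(z)&=\min\{k\in Y_z : k>c_r(z)\text{ and }\delta(z,k,q_r(z))\neq q_r(z)\},\\
q_{r+1}(z)&=\delta(z,c_{r+1}(z),q_r(z)),
\end{align*}
where the condition $k>c_r(z)$ is omitted for $r=0$. By induction on $r$ and
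\eqref{eq:fo}, these partial functions are definable. Now $q(z,k)=q_r(z)$, where $r$ is
the largest number in $\{1,\dots,|B|\}$ such that $c_r(z)$ is defined and less than $k$,
or $r=0$ if there is none. This is a finite case distinction, so $q(z,k)$ is definable.
For the final state, drop the words ``and less than $k$''.
\end{proof}

\subsection{The Induction}

A family $(\rho_z,q_z)_{z\in Z}$ of keyed environments and states is \emph{definable} if
each list variable gives a definable family of its type, each position variable gives a
definable function from $Z$ to some $\Key_m$, and $z\mapsto q_z$ is definable.

\begin{proposition}\label{prop:main}
If $u$ is a well-typed term and $(\rho_z,q_z)_{z\in Z}$ is definable, then
$\ksem{u}(\rho_z,q_z)$ is definable over $Z$, effectively. For a statement, this means
that both the emitted list and the final state are definable.
\end{proposition}
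\begin{proof}
We use induction on terms, for all $Z$ and all families at once. The letters (a)--(e)
refer to Lemma~\ref{lem:closure}.

\emph{Expressions.} Variables and constants are immediate. Connectives and comparisons
follow from \eqref{eq:fo}, and $\kw{list}(\cdots)$ from (e). For $o=c$, we check by
induction on $c$ that $\overline{V_z}=c$ is a definable condition for every definable
family $V$. We have seen this when $c$ is a letter. When $c$ is a list $c_1,\dots,c_r$,
the condition says that some keys $k_1<\dots<k_r$ make up all of $\dom V_z$ and satisfy
$\overline{V_z(k_\ell)}=c_\ell$ for each $\ell$. It is definable by (c) and the hypothesis
for the $c_\ell$.

For a generator, the emitted list is definable by induction. If its elements have depth
$0$, then ``the element at the least key, or the default if there is no key'' is definable
by \eqref{eq:fo}. For a call, the arguments are definable by induction. They form a
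definable family of environments for the callee, to which the induction hypothesis applies.

\emph{Statements other than loops.} By (a) and (b), we may split $Z$ according to whether
$\done\in q_z$ and, for a conditional, according to the value of its condition. On each
part, the result is either $(\nil,q_z)$ or is given by one formula of
Figure~\ref{fig:sem}. That formula evaluates subterms one after the other, each on an
environment and a state already known to be definable. It then applies only operations
from (e) and fixed maps between finite sets of states.

\emph{Loops.} Consider $\For{\sigma}{i,x}{o}{s}$. As above, we may assume that
$\done\notin q_z$. By induction, $L_z=\ksem{o}\rho_z$ is definable. By (c), so is the set
\[
Y=\{(z,k):\sigma k\in\dom L_z\},
\]
and each $Y_z$ is prefix-free by Lemma~\ref{lem:order}(a). We run the body at every
iteration and from every state:
\[
\bigl(M_{z,k,q},\,\delta(z,k,q)\bigr)=
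\ksem{s}\bigl(\rho_z[i\mapsto\sigma k,\ x\mapsto L_z(\sigma k)],\,q\bigr)
\qquad\text{for }(z,k,q)\in Y\times 2^B.
\]
These environments and states are definable by (a) and (c), so $M$ and $\delta$ are
definable by induction. By \ref{f:mono}, Lemma~\ref{lem:loop} applies with $q_0(z)=q_z$. It
defines the final state of the loop, and the state $q(z,k)$ in which iteration $k$ really
starts. The emitted list is $\sum_{k\in Y_z}M_{z,k,q(z,k)}$, which is definable by (a) and
(d).
\end{proof}

\section{From Formulas to Interpretations and Simple For Programs}
\label{sec:proof}

We now prove Theorem~\ref{thm:main}. The keyed input is definable over a one-element set,
and it erases to $w$. Call the main function of $P$ on it. The environment is coherent,
since it has no position variables. By Proposition~\ref{prop:main} and
Lemma~\ref{lem:erase}, we compute a bound $m$ and a definable partial function
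\[
L\colon\Key_m\rightharpoonup A\sqcup\{1,\dots,n\}
\qquad\text{such that}\qquad \overline L=P(w)\ \text{ for every } w.
\]

\paragraph{The Interpretation.}
Take the graph of $L$ as the definable set, and order its pairs $(k,v)$ by $k$. This order
is linear and quantifier-free. The tag of $(k,v)$ says either that $v$ is a given letter of
$A$, or that $v$ is a position, stored in the last coordinate. Assign to the tag that
letter, respectively that coordinate. The output is $\overline L$, which proves
\ref{t:interp}.

\paragraph{The Verification Condition.}
We use the usual pullback of a sentence along an interpretation. In $\psi$, let the
variables range over $\dom L$, read $<$ and $=$ as comparisons of keys, and read
$\kw{label}(k)=a$ as $\overline{L(k)}=a$. By \eqref{eq:fo}, this gives a sentence $\psi'$
such that $w\models\psi'$ if and only if $P(w)\models\psi$. Then
$\chi=\varphi\wedge\neg\psi'$ proves \ref{t:hoare}.

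As in \cite{LS}, replacing all the letters not mentioned in $\chi$ by a single such letter
does not affect the truth of $\chi$. It is thus enough to test satisfiability over a finite
alphabet. Satisfiability of a first-order sentence on finite words over a finite alphabet
is decidable \cite{Buc}, so Hoare triples are decidable.

\paragraph{The Simple For-Program.}
The program enumerates $\Key_m$ in increasing order, and prints $\overline{L(k)}$ whenever
it exists. We first allow first-order formulas as conditions. A \emph{pattern} $\kappa$ is a
sequence of at most $m$ symbols of the form $\pm\infty$ or $\pm i$, with $i$ a position
variable. A pattern fixes the tag of a key, so $L(\kappa)=a$ and $L(\kappa)=j$ are ordinary
formulas, false when $\kappa\notin\dom L$. Let $\kw{Out}(\kappa)$ consist of the statements
$\When{L(\kappa)=a}{\kw{print}(a)}$ for all $a\in A$, followed by
\[
\SFor{+}{j}{\When{L(\kappa)=j}{\kw{print}(\kw{label}(j))}}.
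\]
Let $\kw{Enum}(\kappa)$ be $\kw{Out}(\kappa)$ if $\kappa$ has length $m$, and otherwise
\begin{align*}
&\kw{Out}(\kappa)\,;\ \kw{Enum}(\kappa,-\infty)\,;\
 \bigl(\SFor{-}{i}{\kw{Enum}(\kappa,-i)}\bigr)\,;\\
&\bigl(\SFor{+}{i}{\kw{Enum}(\kappa,+i)}\bigr)\,;\ \kw{Enum}(\kappa,+\infty).
\end{align*}
Here and below, all bound variables are fresh. The last four statements try the next digit
in increasing order. By downward induction on the length of $\kappa$, the statement
$\kw{Enum}(\kappa)$ therefore runs $\kw{Out}$ once on each key of $\Key_m$ that extends
$\kappa$, in increasing order. So $\kw{Enum}(\varepsilon)$ prints $\overline L=P(w)$.

It remains to evaluate the conditions, which we write using atoms, $\vee$, $\exists$ and
$\neg$. By induction on $\theta$, the statement $\kw{Test}(\theta,b)$ below sets $b$ to true
if $\theta$ holds, and has no other effect:
\begin{align*}
\kw{Test}(\theta,b)&=\When{\theta}{\SetT{b}}\qquad\text{for atomic }\theta,\\
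\kw{Test}(\theta\vee\theta',b)&=\kw{Test}(\theta,b)\,;\ \kw{Test}(\theta',b),\\
\kw{Test}(\exists i\,\theta,b)&=\SFor{+}{i}{\kw{Test}(\theta,b)},\\
\kw{Test}(\neg\theta,b)&=
  \Mut{b'}{\bigl(\kw{Test}(\theta,b')\,;\ \When{\neg b'}{\SetT{b}}\bigr)}.
\end{align*}
In $\kw{Enum}(\varepsilon)$, read each $\When{\theta}{s}$ as
$\Mut{b}{(\kw{Test}(\theta,b)\,;\When{b}{s})}$. Finally, place each declaration at the start
of the nearest enclosing loop body, or of the program if there is none. This is harmless,
because names are fresh and the declaration is executed at most once per run of that body.
The result is a simple for-program, which proves \ref{t:simple} and completes the proof of
Theorem~\ref{thm:main}.\qed

\section{Conclusion}

With keys in place of indices, every construct of the high-level language preserves
first-order definability, and forward and backward loops differ only by a sign.

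\paragraph{Language Design.}
The proof separates the two main restrictions of the language. Position types are used only
in Lemma~\ref{lem:erase}, where they hide the choice of keys from the program. The ban on
resetting booleans is used only to apply Lemma~\ref{lem:loop}.

\paragraph{Composition.}
If $f$ and $g$ are simple for-programs, then $x\mapsto g(f(x))$ is a high-level for-program.
Theorem~\ref{thm:main}\ref{t:simple} thus reproves that first-order for-programs are closed
under composition \cite[Section~8.1]{Boj}.

\paragraph{Formula Size.}
We have expanded quantifiers over sorts and enumerated keys without regard to cost. Keeping
tags as variables of a finite sort, as in \cite[Section~3.4]{LS}, would avoid part of this
expansion. We do not know whether the resulting formulas would be easier for solvers than
those obtained by rewriting.

\begin{thebibliography}{99}

\bibitem{BP} M.~Benedikt and C.~Pradic.
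Generating collection transformations from proofs.
\emph{Proc. ACM Program. Lang.} 5 (POPL), Article 14, 2021. arXiv:2005.06503.

\bibitem{Boj} M.~Boja\'nczyk.
Polyregular functions. arXiv:1810.08760, 2018.

\bibitem{BKL} M.~Boja\'nczyk, S.~Kiefer and N.~Lhote.
String-to-string interpretations with polynomial-size output.
In \emph{ICALP}, 2019. Numbering as in arXiv:1905.13190.

\bibitem{BT} M.~Boja\'nczyk and S.~Toru\'nczyk.
Imperative programming in sets with atoms. In \emph{FSTTCS}, 2012.

\bibitem{Buc} J.~R.~B\"uchi.
Weak second-order arithmetic and finite automata.
\emph{Z. Math. Logik Grundlagen Math.} 6:66--92, 1960.

\bibitem{CLW} J.~Cheney, S.~Lindley and P.~Wadler.
Query shredding: efficient relational evaluation of queries over nested multisets.
In \emph{SIGMOD}, 2014. arXiv:1404.7078.

\bibitem{Fea} P.~Feautrier.
Dataflow analysis of array and scalar references.
\emph{Int. J. Parallel Program.} 20(1):23--53, 1991.

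\bibitem{FLR} E.~Filiot, N.~Lhote and P.-A.~Reynier.
Lexicographic transductions of finite words. arXiv:2503.01746, 2025.

\bibitem{LS} A.~Lopez and R.~Stefa\'nski.
Polyregular model checking. arXiv preprint, March 2025.
Section numbers refer to the version dated 30 April 2025.

\bibitem{PVG} J.~Paredaens and D.~Van Gucht.
Converting nested algebra expressions into flat algebra expressions.
\emph{ACM Trans. Database Syst.} 17(1):65--93, 1992.

\bibitem{WL} M.~E.~Wolf and M.~S.~Lam.
A loop transformation theory and an algorithm to maximize parallelism.
\emph{IEEE Trans. Parallel Distrib. Syst.} 2(4):452--471, 1991.

\end{thebibliography}

\end{document}
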